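# A Cube-Root Law for Supported Efficient Points in Sampled Mean-CVaR Programs with Pure Integer Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supported part of a mean-risk frontier is traced by solving about two stochastic integer programs for each point found. We ask how many such points there are when the scenarios are sampled. For two-stage programs with complete pure integer recourse, $J$ independently sampled right-hand sides, and Conditional Value-at-Risk as risk measure, we prove that their expected number is $O(J^{1/3})$. This holds in every dimension and for every compact first-stage set. We assume that the right-hand side has a density which is locally bounded away from zero, and that the fractional parts of its components have bounded densities. With $p$ risk levels the bound is $O(J^{p/3})$, and the exponent is attained for every $p$. The number can grow linearly in $J$ if the scenarios are chosen deterministically or if integrality is dropped.

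**Key words.** Stochastic integer programming – mean-risk models – conditional value-at-risk – efficient frontier – sample average approximation

*Mathematics Subject Classification:* 90C15, 90C29, 90C10

## 1. Introduction

A decision maker who weighs expected cost against risk seldom knows the right weight in advance. For random costs $Z(x,\omega)$ one therefore solves

$$\min_{x\in X}\ \mathbb E\{Z(x,\omega)\}+\rho\,\mathrm{CVaR}_\alpha\{Z(x,\omega)\} \tag{1}$$

for many values of $\rho>0$. The resulting pairs of mean and risk are the supported efficient points.

Schultz and Tiedemann [14] studied (1) for two-stage programs with mixed-integer recourse. They replace the distribution by finitely many scenarios and choose the weights by a dichotomic scheme, cf. [2]. Each weight requires the solution of a large integer program, so the effort is governed by the number of supported points. In their experiments, with 10 to 100 scenarios, this number was two or three. How fast can it grow when the sample is enlarged?

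We answer this question for complete pure integer recourse and for distributions satisfying the density condition (A2) below, which admits all nondegenerate normal distributions. With $J$ independent scenarios the expected number of supported efficient points is $O(J^{1/3})$ (Proposition 4.7). The exponent does not depend on any dimension. No convexity, uniqueness or growth condition is needed, and $X$ may be any compact set. If CVaR is considered at $p$ levels simultaneously, the exponent is $p/3$. A matching lower bound holds under a regularity condition on the true problem (Proposition 5.1), and we verify this condition in an example for every $p$.

The only general bound we know of is $O(J^s)$, where $s$ is the number of second-stage constraints. It follows from the piecewise constant structure of integer recourse used in [1, 13]. Work on sampled frontiers [11] and on solutions of sampled risk-averse programs [7] concerns their accuracy rather than their number. Smoothed analysis bounds the number of efficient points when a linear objective has independent coefficients with densities [3]. In our problem the cost coefficients are fixed, and randomness enters through the positions of the discontinuities.

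The closest results come from statistics. The least concave majorant of an empirical distribution function, drawn from a smooth strictly concave one, has a number of vertices of order $J^{1/3}$. Groeneboom [5] proves a central limit theorem for this number; see [8] for the counterpart in isotonic regression. This is essentially a one-dimensional instance of our question (Example 5.3). Those proofs use the order of the real line, along which the minimizer moves monotonically. In our setting it may jump back and forth in an arbitrary set, and we argue differently: a few additional scenarios isolate a nearly optimal solution, and isolated solutions are necessarily few. The idea of isolating an optimum by a random perturbation is taken from [4, 10]. Our lower bound is an application of the cube-root argument of Kim and Pollard [6].

Section 2 collects properties of the CVaR of a sample. Section 3 introduces the model. The upper bound is proved in Section 4. Section 5 treats its sharpness and its consequence for tracing.

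## 2. Conditional Value-at-Risk of a Sample

For an integrable random variable $Z$ and $\alpha\in(0,1)$ we have, by [12],

$$\mathrm{CVaR}_\alpha(Z)=\min_{\eta\in\mathbb R}\Big\{\eta+\frac1{1-\alpha}\,\mathbb E(Z-\eta)^+\Big\}, \tag{2}$$

and $\eta$ is a minimizer if and only if $\mathbb P(Z<\eta)\le\alpha\le\mathbb P(Z\le\eta)$. We put $\mathrm{CVaR}_0:=\mathbb E$.

For $\zeta\in\mathbb R^J$ let $\phi_\alpha(\zeta)$ be the CVaR of the distribution with mass $1/J$ on each entry. Let $S_l(\zeta)$ be the sum of the $l$ largest entries, interpolated linearly between integers $l$. Then $(1-\alpha)J\phi_\alpha=S_{(1-\alpha)J}$.

**Lemma 2.1.** *Let $\alpha\in[0,1)$ and $\zeta,\zeta'\in\mathbb R^J$.*

*(i) $J|\phi_\alpha(\zeta)-\phi_\alpha(\zeta')|\le\|\zeta-\zeta'\|_1/(1-\alpha)$.*

*(ii) Let $\|\zeta-\zeta'\|_\infty\le K$. If one pair $(\zeta_j,\zeta_j')$ is replaced by another pair of numbers at distance at most $K$, then $J(\phi_\alpha(\zeta)-\phi_\alpha(\zeta'))$ changes by at most $2K/(1-\alpha)$.*

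*(iii) If at most $(1-\alpha)J$ entries of $\zeta$ exceed $u$, then*

$$J\phi_\alpha(\zeta)=J\phi_\alpha(\min\{\zeta,u\})+\frac1{1-\alpha}\sum_j(\zeta_j-u)^+ .$$

*Proof.* Each $S_l$ is 1-Lipschitz in every entry, which gives (i).

For (ii) it suffices to consider $S_l$ with integer $l$, and the cases $l=0$ and $l=J$ are clear. Otherwise let $\hat\zeta$ be $\zeta$ without its $j$-th entry, and let $\hat\zeta_{[l]}$ be the $l$-th largest entry of $\hat\zeta$. Then

$$S_l(\zeta)=S_{l-1}(\hat\zeta)+\max\{\zeta_j,\hat\zeta_{[l]}\}.$$

The replacement does not affect the first term. The second terms for $\zeta$ and $\zeta'$ differ by at most $K$, both before and after it.

In (iii), all entries above $u$ enter $S_{(1-\alpha)J}$ with full weight. □

## 3. Two-Stage Stochastic Integer Programs with Sampled Scenarios

Let $X\subseteq\mathbb R^m$ be nonempty and compact, possibly with integer requirements. The costs are $c^\top x+\Phi(h-Tx)$, where the random vector $h\in\mathbb R^s$ has distribution $\mu$ and

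$$\Phi(t):=\min\{q^\top y:\ Wy\ge t,\ y\in\mathbb Z_+^{\bar m}\}.$$

This is the model of [14] with slacks as the only continuous second-stage variables. With $e_1,\dots,e_s$ denoting the unit vectors, our assumptions are the following.

**(A1)** $W$ is an integer matrix, the second stage is feasible for every $t$, $\{v\ge0:W^\top v\le q\}\ne\emptyset$, and $\Phi(e_i)>0$ for all $i$.

**(A2)** $\mu$ has a density that is bounded away from zero on bounded sets. The fractional part of each component of $h$ has a density bounded by some $\bar f$.

The last part of (A1) only excludes redundant rows. Indeed, $\Phi$ is nondecreasing and subadditive with $\Phi(0)=0$, so it does not depend on $t_i$ if $\Phi(e_i)=0$.

**Lemma 3.1.** *Assume (A1).*

*(i) $\Phi$ is finite, $\Phi(t)=\Phi(\lceil t\rceil)$, and $|\Phi(t)-\Phi(t')|\le K:=\Phi(e_1+\dots+e_s)$ whenever $\|t-t'\|_\infty\le1$.*

*(ii) For all $i$ and $u\in\mathbb R$ there is an integer $k$ with $u<\Phi(ke_i)<\Phi((k+1)e_i)$.*

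*Proof.* Part (i) follows from primal and dual feasibility, integrality of $W$, monotonicity and subadditivity. For (ii) we show that $\Phi(ke_i)\to\infty$. Otherwise, by positive homogeneity, the LP relaxation has value at most zero at $e_i$. It has a rational optimal vertex, and an integral multiple of this vertex gives $\Phi(e_i)\le0$. □

Let $h_1,\dots,h_J$ be independent with distribution $\mu$, and put

$$\zeta(x):=\big(\Phi(h_j-Tx)\big)_{j=1}^J,\qquad Q^J_\alpha(x):=c^\top x+\phi_\alpha(\zeta(x)).$$

Fix levels $\alpha_1,\dots,\alpha_p\in(0,1)$ with maximum $\bar\alpha$. For $\rho\in(0,\infty)^p$ the sampled mean-risk model is

$$\min_{x\in X}\ F^J_\rho(x):=Q^J_0(x)+\sum_{r=1}^p\rho_r\,Q^J_{\alpha_r}(x). \tag{3}$$

Model (1) corresponds to $p=1$. The minimum is attained, since $\Phi$ is lower semicontinuous.

An *efficient point* is a componentwise minimal element of the set of vectors $(Q^J_0,Q^J_{\alpha_1},\dots,Q^J_{\alpha_p})(x)$, $x\in X$. It is *supported* if it comes from a solution of (3) for some $\rho$. We denote by $N_J$ the number of supported efficient points.

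We say that $h$ *cuts* an axis-parallel cube if $t\mapsto\lceil h-t\rceil$ is not constant on it. By (A2),

$$\mu(h\text{ cuts a given cube of side }\Delta)\le s\bar f\Delta. \tag{4}$$

**Lemma 3.2.** *Assume (A1). If $\chi$ scenarios cut a cube of side at most $1/2$, then the $x\in X$ with $Tx$ in this cube yield at most $(1+\chi)^s$ efficient points.*

*Proof.* In the cube, each scenario has at most one jump position per coordinate. Hence the cube splits into at most $(1+\chi)^s$ boxes on which $\zeta$ is constant. Objective vectors from the same box differ by multiples of $(1,\dots,1)$, so at most one of them is efficient. □

In particular $N_J=O(J^s)$. Moreover, $N_J$ is measurable: the efficient points can be read off from the lower semicontinuous function $t\mapsto\min\{c^\top x:x\in X,\ Tx\ge t\}$ at the lower corners of these boxes.

## 4. Size of the Supported Frontier

We first count nearly optimal solutions in a model driven by Poisson processes. Afterwards we obtain this model from (3) by conditioning.

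Let $n$ be the power of two with $J\le n^3<8J$, and let $\Theta:=\{\theta\in\mathbb R^p_+:\sum_r\theta_r\le1\}$. Consider a nonempty finite set $\mathcal X$ and a map $z:\mathcal X\to[0,J)^s$. We call $g(x):=\lfloor z(x)\rfloor$ the *cell* of $x$ and put $d(x,x'):=\|g(x)-g(x')\|_\infty$.

**Definition 4.1.** Given functions $G_\theta:\mathcal X\to\mathbb R$, $\theta\in\Theta$, and $b\ge0$, a cell $g$ is *$b$-active* if $G_\theta(x)\le\min_{\mathcal X}G_\theta+b$ for some $\theta\in\Theta$ and some $x$ with $g(x)=g$.

Let $\Pi_1,\dots,\Pi_s$ be independent Poisson processes on $\mathbb R$ with constant rates $\lambda_i\in[\lambda,1]$, where $\lambda>0$. In the Poisson model,

$$G_\theta(x)=A(x)+\theta^\top B(x)+\sum_{i=1}^s(w_i+\theta^\top w_i')\,\Pi_i(z_i(x),J]. \tag{5}$$

Here $A:\mathcal X\to\mathbb R$ is arbitrary, $B:\mathcal X\to\mathbb R^p$, $w_i\ge1$ and $w_i'\in\mathbb R^p_+$. For some $L\ge1$ we require

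$$\|w_i'\|\le L,\qquad\|B(x)-B(x')\|\le L\,(d(x,x')+n). \tag{6}$$

Up to Proposition 4.5, $C$ denotes constants that depend only on $s,p,L,\lambda,b$.

Subtracting a constant vector from $B$ does not change the active cells, so we may assume that $B$ vanishes somewhere. The gradient of $G_\theta(x)$ in $\theta$ is

$$D(x):=B(x)+\sum_iw_i'\,\Pi_i(z_i(x),J].$$

Let $\Omega_0$ be the event that every $\Pi_i$ has at most $8n$ points in each interval $(ln,(l+1)n]$ with integer $0\le l<J/n$. By Chernoff's bound,

$$\mathbb P(\Omega_0^c)\le sJe^{-n}, \tag{7}$$

and this remains true for any intensities bounded by 2. With $L_1:=25sL$ we have on $\Omega_0$

$$\|D(x)-D(x')\|\le L_1(d(x,x')+n),\qquad\|D(x)\|\le L_1n^3. \tag{8}$$

Put $\varepsilon:=1/(240s)$ and $\sigma:=\varepsilon\lambda/2$. For integers $v$ define

$$\gamma(v):=\begin{cases}0&\text{for }v\le1,\\ 2b+1+\frac\sigma n\min\{v,n^2\}&\text{for }v\ge2.\end{cases}$$

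We say that $(x,\theta)$ *resists* $x'$ if

$$G_\theta(x')\ge G_\theta(x)-b+\sum_{i=1}^s\gamma\big(g_i(x)-g_i(x')\big). \tag{9}$$

A cell $g$ is *firm* if some $(x,\theta)$ with $g(x)=g$ resists all $x'\in\mathcal X$.

Condition (9) asks for a margin only against competitors that lie to the left of $x$ in some coordinate. This is enough to separate firm cells. To see this we use a scaled form of Minty's parametrization of a monotone graph [9], namely $\tau(x,\theta):=\theta-D(x)/n^3$.

**Lemma 4.2.** *On $\Omega_0$, suppose that $(x,\theta)$ resists $x'$, that $(x',\theta')$ resists $x$, and that $d:=d(x,x')\ge2$. Then $\|\tau(x,\theta)-\tau(x',\theta')\|\ge\sigma/(L_1n)$.*

*Proof.* Adding the two inequalities (9) gives

$$(\theta-\theta')^\top(D(x')-D(x))\ge\gamma(d)-2b\ge\frac\sigma n\min\{d+n,n^2\}.$$

The difference of the $\tau$-values is $a+a'$, where $a:=\theta-\theta'$ and $a':=(D(x')-D(x))/n^3$. Since $a^\top a'>0$, we have $\|a+a'\|^2\ge\max\{\|a\|^2,4a^\top a'\}$. If $d+n\le n^2$, then (8) yields $\|a\|\ge\sigma/(L_1n)$. Otherwise $a^\top a'\ge\sigma/n^2$, and $\|a+a'\|\ge2\sqrt\sigma/n\ge\sigma/(L_1n)$. □

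On $\Omega_0$ all values of $\tau$ lie in $[-L_1,L_1+1]^p$. We cover this set by at most $Cn^p$ cubes $V$ of diameter less than $\sigma/(L_1n)$. Let $\mathcal E_{g,V}$ be the event that $g$ is firm by means of a pair $(x,\theta)$ with $\tau(x,\theta)\in V$. By Lemma 4.2,

$$\sum_g\mathbf 1_{\mathcal E_{g,V}}\le2^s\quad\text{on }\Omega_0. \tag{10}$$

Thus there are at most $Cn^p$ firm cells on $\Omega_0$.

Next we make an active cell firm by adding points to its left. Let $2^\ell=n^2$. For a cell $g$ and $0\le l\le\ell$ put

$$a_{il}:=2^l\lfloor g_i/2^l\rfloor,\qquad I_{il}:=(a_{il}-2^l,a_{il}],\qquad\psi_i:=\varepsilon\Big(\mathbf 1_{I_{i0}}+\frac1n\sum_{l=0}^\ell\mathbf 1_{I_{il}}\Big).$$

The intervals $I_{il}$ lie in $(-\infty,g_i]$. They cover $(g_i-n^2,g_i]$, because $a_{i0}=g_i$ and $I_{il}\supseteq(a_{i,l+1},a_{il}]$ for $l<\ell$. Let $\mathbb P_g$ be the law under which the $\Pi_i$ are independent Poisson processes with intensities $\lambda_i(1+\psi_i)$. These intensities are bounded by 2.

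**Lemma 4.3.** *For every cell, $\mathbb P(g\text{ is }b\text{-active})\le C\,\mathbb P_g(g\text{ is firm})$.*

*Proof.* Realize $\mathbb P_g$ by adding to each $\Pi_i$ an independent Poisson process $\Pi_i'$ with intensity $\lambda_i\psi_i$. Consider the event

$$\Pi_i'(g_i-v+1,g_i]\ge\gamma(v)\quad\text{for all }i\text{ and all integers }v\ge2. \tag{11}$$

The new points do not change $G_\theta(x)$ if $g(x)=g$. On (11) they raise every $G_\theta(x')$ by at least $\sum_i\gamma(g_i-g_i(x'))$. Hence a $b$-active cell $g$ becomes firm. By independence it remains to bound the probability of (11) from below.

The process $\Pi_i'$ contains two independent Poisson processes. The first has rate $\varepsilon\lambda$ on $(g_i-1,g_i]$, and it has at least $2b+3$ points with probability at least $1/C$. The second has rate $2\sigma/n$ on $(g_i-n^2,g_i]$. Let $Y(v)$ be its number of points in $(g_i-v,g_i]$, for $0\le v\le n^2$. Then

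$$\exp\big((1-e^{-1})\,2\sigma v/n-Y(v)\big)$$

is a martingale with mean one. By Doob's inequality, $Y(v)\ge\sigma v/n-1$ holds for all $v\le n^2$ with probability at least $1-e^{-1}$. As $\sigma/n\le1$, these two events, taken for all $i$, imply (11). □

The likelihood ratio $\Lambda_g:=d\mathbb P_g/d\mathbb P$ is large if unusually many points lie to the left of $g$. Such a pattern also favours $g$ in the minimization. The next lemma shows that this selection effect is bounded.

**Lemma 4.4.** *For every cube $V$ of the cover, $\sum_g\mathbb E\{\Lambda_g\mathbf 1_{\mathcal E_{g,V}\cap\Omega_0}\}\le C$.*

*Proof.* For nonnegative random variables $\xi=(\xi_g)$ indexed by the cells, write

$$\int\xi\,d\nu:=\sum_g\mathbb E\{\xi_g\mathbf 1_{\mathcal E_{g,V}\cap\Omega_0}\}.$$

By (10), the measure $\nu$ has mass at most $2^s$.

*Step 1: a decomposition over scales.* Fix $i$ and $l$, and let $t:=2^l$. For a multiple $a\in[0,J)$ of $t$ and $k\ge0$ put

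$$M_k(a):=\Pi_i(a-2^kt,a],\qquad U_k(a):=\Big(\sqrt{M_k(a)}-\sqrt{M_{k+1}(a)/2}\Big)^+ .$$

We iterate $\sqrt{M_k}\le U_k+\sqrt{M_{k+1}/2}$ and use that $2^{-k}M_k\to\lambda_it$ almost surely. This gives

$$\sqrt{M_0(a)}\le\sqrt{\lambda_it}+U(a),\qquad U(a):=\sum_{k\ge0}2^{-k/2}U_k(a). \tag{12}$$

*Step 2: one scale.* Fix $k$. Let $\mathcal F_a$ be the $\sigma$-field generated by the processes other than $\Pi_i$, the points of $\Pi_i$ outside $(a-2^{k+1}t,a]$, and $M_{k+1}(a)$. Given $\mathcal F_a$, the number $M_k(a)$ is binomial with parameters $M_{k+1}(a)$ and $1/2$. If $U_k(a)\ge v>0$, then $M_k\ge M_{k+1}/2+v\sqrt{2M_{k+1}}$ and $M_{k+1}>0$. By Hoeffding's inequality this has conditional probability at most $e^{-4v^2}$. Therefore

$$\mathbb E\{e^{2U_k(a)^2}\mid\mathcal F_a\}\le2 .$$

Let $\mathcal E'_a$ be the event that some $(x,\theta)$ with $a\le g_i(x)<a+t$ and $\tau(x,\theta)\in V$ resists all $x'$ with $z_i(x')\notin(a-2^{k+1}t,a)$. For $x$ and for these $x'$, the counts in (5) are $\mathcal F_a$-measurable. Hence $\mathcal E_a'\in\mathcal F_a$. Also $\mathcal E_{g,V}\subseteq\mathcal E'_{a}$ for $a=a_{il}$.

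Suppose that $\mathcal E_a'$ and $\mathcal E_{a'}'$ both occur, with $a'-a\ge(2^{k+1}+1)t$. Then each of the two solutions lies outside the interval excluded for the other, and their cells have distance at least 2. On $\Omega_0$ this contradicts Lemma 4.2. With (7) we obtain

$$\sum_a\mathbb P(\mathcal E_a')\le2^{k+1}+1+sJ^2e^{-n}\le C2^k .$$

Together with (10) this yields

$$\int e^{2U_k(a_{il})^2}d\nu\le2^s\sum_a\mathbb E\{e^{2U_k(a)^2}\mathbf 1_{\mathcal E_a'}\}\le C2^k. \tag{13}$$

*Step 3: all scales.* Put $U_{il}:=U(a_{il})$. Since $(\sum_k2^{-k/2})^2<12$, Jensen's inequality, Hölder's inequality and (13) give

$$\int e^{U_{il}^2/24}d\nu\le\sum_k2^{-k/2}\int e^{U_k(a_{il})^2/2}d\nu\le C\sum_k2^{-k/2}2^{k/4}\le C. \tag{14}$$

*Step 4: the likelihood ratio.* By (12) and $\lambda_i\le1$,

$$\Pi_i(I_{il})-\lambda_i2^l\le2^{l/2}(1+2U_{il}^2).$$

Using $\log(1+\psi_i)\le\psi_i$ we get

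$$\log\Lambda_g=\sum_i\Big(\int\log(1+\psi_i)\,d\Pi_i-\lambda_i\int\psi_i(v)\,dv\Big)\le\varepsilon\sum_{i=1}^s\sum_{l=0}^\ell\beta_l(1+2U_{il}^2),$$

where $\beta_0:=1+1/n$ and $\beta_l:=2^{l/2}/n$ for $l\ge1$. We have $\sum_l\beta_l<5$, and hence $2\varepsilon\sum_{i,l}\beta_l\le1/24$. By convexity, $\Lambda_g$ is at most $e^{1/48}$ times a fixed convex combination of the variables $e^{U_{il}^2/24}$. The assertion follows from (14). □

**Proposition 4.5.** *In the model (5), (6), the expected number of $b$-active cells is at most $CJ^{p/3}$, where $C$ depends only on $s,p,L,\lambda,b$.*

*Proof.* By Lemma 4.3, inequality (7) for $\mathbb P_g$, and Lemma 4.4, the expected number is at most

$$C\sum_g\mathbb P_g(\Omega_0^c)+C\sum_V\sum_g\mathbb E\{\Lambda_g\mathbf 1_{\mathcal E_{g,V}\cap\Omega_0}\}\le CJ^{s+1}e^{-n}+Cn^p\le CJ^{p/3}.\qquad\square$$

We return to (3) and assume (A1) and (A2). Fix a cube $R:=t^0+[0,1/2)^s$. Put $X_R:=\{x\in X:Tx\in R\}$ and $z(x):=2J(Tx-t^0)$. The cells now correspond to cubes of side $1/(2J)$ in $R$.

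Choose $u$ such that $H:=\{h:\Phi(h-t^0)>u\}$ has measure less than $(1-\bar\alpha)/2$. By Lemma 3.1(ii) there are integers $k_i$ with

$$\Phi(k_ie_i)>u,\qquad\delta_i:=\Phi((k_i+1)e_i)-\Phi(k_ie_i)>0.$$

Let $H_i$ be the box of all $h=t^0+k_ie_i+v$ with $v_i\in(-1/2,1/2]$ and all other components of $v$ in $(-1/2,0]$. Then $H_i\subseteq H$, and

$$\Phi(h-Tx)=\Phi(k_ie_i)+\delta_i\mathbf 1\{2Jv_i>z_i(x)\}\qquad(h\in H_i,\ x\in X_R). \tag{15}$$

With $\delta:=\min_i\delta_i$ define

$$G_\theta(x):=\frac J\delta\Big(\big(1-\sum_r\theta_r\big)Q_0^J(x)+\sum_r\theta_rQ^J_{\alpha_r}(x)\Big). \tag{16}$$

For $\theta=\rho/(1+\sum_r\rho_r)$ this is a positive multiple of $F^J_\rho$. In the rest of the section, constants may depend on $W,q,\mu$, the levels, $R$ and $b$.

**Lemma 4.6.** *Assume (A1) and (A2), and let $b\ge0$. For every nonempty finite $\mathcal X\subseteq X_R$, the expected number of $b$-active cells of (16) is at most $CJ^{p/3}$.*

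*Proof.* By (A2) there are $\pi\in(0,1/s)$ and a probability measure $\mu'$ with

$$\mu=\pi\sum_i\mathrm{Unif}(H_i)+(1-s\pi)\mu'.$$

We draw each scenario by first drawing its component of this mixture. Scenarios drawn from $\mu'$ are called *ordinary*, and $J_i$ is the number drawn from $\mathrm{Unif}(H_i)$. We condition on the components of all scenarios and on the values of the ordinary ones. These data determine whether the following hold:

(a) $J_i\ge\pi J/2$ for all $i$.

(b) At most $(1-\bar\alpha)J$ scenarios lie in $H$.

(c) For each $i$ and each integer $0\le l<J/n$, at most $(\bar f+1)n$ ordinary scenarios have a jump in coordinate $i$ at a position $z_i\in(ln,(l+1)n]$.

By Chernoff's bound and (A2), one of these fails with probability at most $CJe^{-n/C}$. As there are $J^s$ cells, this case contributes at most $C$ to the expectation. So let (a)–(c) hold.

For $x\in X_R$, monotonicity of $\Phi$ shows that $\zeta_j(x)>u$ implies $h_j\in H$. Hence Lemma 2.1(iii) applies at level 0 and at all levels $\alpha_r$. Every scenario that is not ordinary has $\min\{\zeta_j(x),u\}=u$. By (15), therefore, (16) has the form (5), with the following ingredients. The process $\Pi_i$ consists of the numbers $2Jv_i\in(0,J]$ of the scenarios drawn from $\mathrm{Unif}(H_i)$. The weights are $w_i=\delta_i/\delta$ and $w'_{ir}=w_i\alpha_r/(1-\alpha_r)$. The functions $A$ and $B$ are fixed by the conditioning, and up to an additive constant

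$$\delta B_r(x)=J(\phi_{\alpha_r}-\phi_0)\big(\min\{\zeta(x),u\}\big)+\frac{\alpha_r}{1-\alpha_r}\sum_{j\text{ ordinary}}(\zeta_j(x)-u)^+ .$$

The first-stage costs occur in $A$ only. Lemma 2.1(i), Lemma 3.1(i) and (c) now give (6) with a constant $L$.

Conditionally, the $\Pi_i$ are independent, and $\Pi_i$ consists of a $\mathrm{Bin}(J_i,1/2)$ number of independent uniform points in $(0,J]$. By Stirling's formula, the ratio

$$\frac{\mathbb P(\mathrm{Bin}(J_i,1/2)=k)}{\mathbb P(\mathrm{Poi}(J_i/2)=k)}=\frac{\mathbb P(\mathrm{Poi}(J_i/2)=J_i-k)}{\mathbb P(\mathrm{Poi}(J_i)=J_i)}$$

is bounded by an absolute constant. So the conditional law of $(\Pi_i)_i$ is at most $C$ times the law of independent Poisson processes on $(0,J]$ with rates $J_i/(2J)\in[\pi/4,1/2]$. Points outside $(0,J]$ do not enter (5), and Proposition 4.5 completes the proof. □

We can now prove the main result.

**Proposition 4.7.** *Assume (A1) and (A2), and let $X$ be nonempty and compact. Then, for independent scenarios with distribution $\mu$ and all $J\ge1$,*

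$$\mathbb E\,N_J\le C\,J^{p/3}.$$

*The constant depends only on $W,q,\mu,\alpha_1,\dots,\alpha_p$ and a bounded set containing $T(X)$.*

*Proof.* The bounded set is covered by finitely many cubes $R$ as above. It suffices to bound the number $N_R$ of supported efficient points that come from one nonempty set $X_R$. Let $\chi_g$ be the number of scenarios cutting the cell $g$. Put $\bar K:=K/(\delta(1-\bar\alpha))$ and $b_0:=1+s\bar K$.

We first pass to finite sets. Divide each cell into $k^s$ equal half-open subcubes. For each subcube meeting $z(X_R)$, select a solution belonging to it whose cost $c^\top x$ is within $\delta/J$ of the infimum over such solutions. This gives a deterministic finite set $\mathcal X_k\subseteq X_R$.

Almost surely, distinct scenarios have distinct jump positions in every coordinate. So for large $k$ each subcube is cut by at most $s$ scenarios. By Lemma 2.1(i), replacing $x\in X_R$ by the solution selected in its subcube then increases $G_\theta$ by at most $b_0$. Hence the cell of every solution of (3) in $X_R$ is $b_0$-active for $\mathcal X_k$. Lemma 3.2 and Fatou's lemma give

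$$\mathbb E\,N_R\le\liminf_{k\to\infty}\sum_g\mathbb E\big\{(1+\chi_g)^s\,\mathbf 1\{g\text{ is }b_0\text{-active for }\mathcal X_k\}\big\}. \tag{17}$$

It remains to remove the factor $(1+\chi_g)^s$, which is at most $C\sum_{j=0}^s\binom{\chi_g}j$. Let $j\le\min\{s,J\}$, and replace $h_1,\dots,h_j$ by independent copies. By Lemma 2.1(ii), every difference $G_\theta(x)-G_\theta(x')$ changes by at most $2s\bar K$. So a $b_0$-active cell is $b$-active for the new sample, where $b:=b_0+2s\bar K$. The new sample is independent of $h_1,\dots,h_j$. By exchangeability and (4),

$$\begin{aligned}\mathbb E\Big\{\binom{\chi_g}j\mathbf 1\{g\text{ is }b_0\text{-active}\}\Big\}&=\binom Jj\,\mathbb P(h_1,\dots,h_j\text{ cut }g,\ g\text{ is }b_0\text{-active})\\&\le\binom Jj\Big(\frac{s\bar f}{2J}\Big)^j\,\mathbb P(g\text{ is }b\text{-active})\\&\le C\,\mathbb P(g\text{ is }b\text{-active}).\end{aligned}$$

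We insert this into (17) and apply Lemma 4.6. □

## 5. Sharpness and tracing of the frontier

Let $Q_\alpha$ and $F_\rho$ be defined like $Q^J_\alpha$ and $F_\rho^J$, with $\mu$ in place of the empirical measure $\mu_J$. The bound of Proposition 4.7 is attained when the solution of the true problem is stable and moves with the weights. In this section, constants may depend on all data except $J$.

**Proposition 5.1.** *Assume (A1), (A2) and $\int\|h\|\,\mu(dh)<\infty$. Let $\mathcal P\subset(0,\infty)^p$ be a compact cube with nonempty interior, and let $\kappa>0$. Suppose that for each $\rho\in\mathcal P$ there are $x_\rho\in X$ and numbers $\eta_{\rho r}$ such that, with $t_\rho:=Tx_\rho$,*

*(i) $F_\rho(x)\ge F_\rho(x_\rho)+\kappa\|Tx-t_\rho\|_\infty^2$ for all $x\in X$,*

*(ii) $\|t_\rho-t_{\rho'}\|_\infty\ge\kappa\|\rho-\rho'\|_\infty$ for all $\rho'\in\mathcal P$,*

*(iii) $\mu(\Phi(h-t_\rho)<\eta_{\rho r})+\kappa\le\alpha_r\le\mu(\Phi(h-t_\rho)\le\eta_{\rho r})-\kappa$ for all $r$.*

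*Then $J^{p/3}/C\le\mathbb E\,N_J\le CJ^{p/3}$ for all $J$.*

*Proof.* Only the lower bound is new. Since $N_J\ge1$, we may assume that $J$ is large. We claim that, for some $M$ and every $\rho\in\mathcal P$,

$$\mathbb P\big(\|Tx-t_\rho\|_\infty\le MJ^{-1/3}\text{ for all solutions }x\text{ of (3)}\big)\ge1/2. \tag{18}$$

All estimates below are uniform in $\rho$.

Cover $T(X)$ by finitely many cubes of side $\Delta<1$. On each cube, $\Phi(h-t)$ lies between its values at two opposite corners. At the corners the sample CVaR converges almost surely to the true one. By (4), the true values at the two corners differ by at most $C\Delta$. Hence $F^J_\rho\to F_\rho$ uniformly on $X$, almost surely.

Put $\Delta_0:=\min\{1/4,\kappa/(6s\bar f)\}$. By (i), with probability tending to one, $Tx$ lies in the cube $\|t-t_\rho\|_\infty<\Delta_0$ for all solutions $x$ of (3).

This cube is cut with probability at most $\kappa/3$. By Chebyshev's inequality, with probability tending to one, the empirical frequencies of this event and of the events in (iii) are within $\kappa/3$ of their probabilities. Then $\eta_{\rho r}$ minimizes (2) throughout the cube, for $\mu$ and for $\mu_J$. Consequently $F_\rho^J(x)-F_\rho(x)=\int f_{Tx}\,d(\mu_J-\mu)$ there, where

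$$f_t(h):=\Phi(h-t)+\sum_r\frac{\rho_r}{1-\alpha_r}\big(\Phi(h-t)-\eta_{\rho r}\big)^+ .$$

We use the following maximal inequality [15, Theorems 2.6.7 and 2.14.1]. If the subgraphs of a pointwise measurable class of functions have VC dimension at most $v$, and $\hat f$ is an envelope of the class, then

$$\mathbb E\sup_f\Big|\int f\,d(\mu_J-\mu)\Big|\le C(v)\,\|\hat f\|_{L^2(\mu)}\,J^{-1/2}.$$

Consider the class of all $f_t-f_{t_\rho}$ with $\|t-t_\rho\|_\infty<\min\{\Delta,\Delta_0\}$. It is pointwise measurable by right continuity in $t$. On any $k$ points it takes at most $(k+1)^s$ vectors of values, so $v$ is bounded in terms of $s$. By (4) it has an envelope of norm at most $C\sqrt\Delta$.

Suppose that (3) has a solution in the cube with $\Delta/2\le\|Tx-t_\rho\|_\infty<\Delta$. On the events above, (i) forces the supremum to be at least $\kappa\Delta^2/4$. For $\Delta=2^lJ^{-1/3}$ this has probability at most $C2^{-3l/2}$. Summing over large $l$ proves (18).

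Now choose a grid in $\mathcal P$ with mesh $3MJ^{-1/3}/\kappa$. It has at least $J^{p/3}/C$ points. By (ii), two grid points for which the event in (18) occurs have no common solution of (3). They therefore yield different supported efficient points. Taking expectations gives the assertion. □

The hypotheses can be met for every $p$.

**Example 5.2.** Let $m=s=p$, let $T$ be the identity, and let $\Phi(t)=\max_i\lceil t_i\rceil^+$. This corresponds to $W=(1,\dots,1)^\top$ and $q=1$. Let the components of $h$ be independent, the $i$-th having density $\beta ie^{-iv}$ for $v\ge0$ and $(1-\beta)e^v$ for $v<0$, where $\beta\in(0,1)$. Then (A1) and (A2) hold. For $x>0$ and integers $r\ge0$,

$$E_r(x):=\mathbb E(\Phi(h-x)-r)^+=\sum_{l\ge r}\Big(1-\prod_{i=1}^p\big(1-\beta e^{-i(l+x_i)}\big)\Big).$$

As $\beta\to0$, the function $E_r/\beta$ converges to $\sum_ie^{-i(r+x_i)}/(1-e^{-i})$, together with its first two derivatives. Put $x^0:=(1,\dots,1)^\top$ and fix a small $\beta$. Then $\nabla^2E_0(x^0)$ is positive definite. By Vandermonde's determinant, $\nabla E_1(x^0),\dots,\nabla E_p(x^0)$ are linearly independent.

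Let $c:=-\nabla E_0(x^0)$. Choose $\alpha_r$ strictly between $\mu(\Phi(h-x^0)<r)$ and $\mu(\Phi(h-x^0)\le r)$. Near $x^0$ we then have

$$Q_{\alpha_r}(x)=c^\top x+r+E_r(x)/(1-\alpha_r).$$

The determinant of the vectors $\nabla Q_{\alpha_r}(x^0)$ is a polynomial in the numbers $1/(1-\alpha_r)$ with nonzero top coefficient. So we can choose the levels such that it does not vanish.

Let $X$ be a small closed ball around $x^0$. For small $\rho$ the functions $F_\rho$ are uniformly strongly convex on $X$. By the implicit function theorem, their minimizer $x_\rho$ is smooth in $\rho$, with nonsingular derivative at $\rho=0$. Thus (i)–(iii) hold with $\eta_{\rho r}=r$ on a small cube $\mathcal P$ near the origin, and $\mathbb E\,N_J$ is of exact order $J^{p/3}$.

The last example shows that both sampling and integrality are needed in Proposition 4.7. It also shows that the bound does not extend to unsupported points.

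**Example 5.3.** Let $m=s=p=1$, $T=1$, $c=1/2$, $X=[0,1]$ and $\alpha=1/3$. Let $\Phi(t)$ be $\lceil t\rceil^+$ or $t^+$, and put $E^J(x):=\frac1J\sum_j\Phi(h_j-x)$. If at most $2J/3$ scenarios are positive, then

$$Q_0^J(x)=\tfrac12x+E^J(x),\qquad Q^J_{1/3}(x)=\tfrac12x+\tfrac32E^J(x).$$

Problem (3) then amounts to minimizing $\vartheta x+E^J(x)$, where $\vartheta=(1+\rho)/(2+3\rho)$ runs through $(1/3,1/2)$. For integer recourse, $E^J(0)-E^J$ is a multiple of an empirical distribution function. The minimizers are its contact points with its least concave majorant, which is the situation of [5].

(a) *Deterministic scenarios.* Let $\Phi(t)=\lceil t\rceil^+$ and $k:=\lfloor J/3\rfloor$. With $h_0:=0$, choose $h_1<\dots<h_k$ such that the spacings $h_j-h_{j-1}$ increase strictly within $(2/J,3/J)$. Put the other scenarios at $-1$. Then $h_j$ is the unique minimizer whenever

$$h_j-h_{j-1}<\frac1{\vartheta J}<h_{j+1}-h_j.$$

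So there are at least $k-1$ supported efficient points.

(b) *Continuous recourse.* Let $\Phi(t)=t^+$, and sample from the density $e^{-|v|}/2$, which satisfies (A2). A scenario in $(0,1)$ with exactly $l$ scenarios above it is the unique minimizer for $l/J<\vartheta<(l+1)/J$. The fractions of scenarios above 0 and above 1 tend to $1/2$ and to $1/(2e)<1/3$, respectively. So almost surely the supported frontier has at least $(1/6-o(1))J$ vertices. In particular, Proposition 4.7 does not hold for the full mixed-integer class of [14].

(c) *Unsupported points.* Let $\Phi(t)=\lceil t\rceil^+$, with the sample from (b). For $x<x'$ in $X$, the difference $E^J(x)-E^J(x')$ is the empirical frequency of an event of probability $\int_x^{x'}e^{-v}/(2-2/e)\,dv$. The integrand is below $0.48$ for $v\ge0.5$ and above $0.35$ for $v\le0.8$.

Put $\Delta:=C(\log J)/J$ with $C$ large. We apply Bernstein's inequality to all intervals of a grid of mesh $1/J$. With probability tending to one, the following then holds whenever $x'-x\ge\Delta$:

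$$Q^J_0(x')>Q^J_0(x)\ \text{ if }x\ge0.5,\qquad Q^J_{1/3}(x')<Q^J_{1/3}(x)\ \text{ if }x'\le0.8.$$

Thus every solution that is at least as good as $x\in[0.5,0.8]$ in both objectives has distance less than $\Delta$ from $x$. One such solution yields an efficient point. Taking values of $x$ at spacing $2\Delta$, we find at least $J/(C\log J)$ different efficient points. By Proposition 4.7, the proportion of supported points among them is $O(J^{-2/3}\log J)$ in probability.

Finally we return to the tracing method of [14], where $p=1$. Once the two end points of the frontier are known, each weighted problem either finds a new supported efficient point or closes the gap between two neighbouring points already found. Hence at most $2N_J$ such problems are solved. Under (A1) and (A2), with sampled scenarios and exact solution of each problem, the method therefore solves $O(J^{1/3})$ weighted stochastic integer programs on average, whatever the dimensions of the two stages.
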